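# MINIMUM ENTROPY PURSUIT: LOCAL MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lagrangian minimum entropy pursuit (MEP) recovers a bounded ψ\*-mixing source of unknown distribution from dense Gaussian measurements, at any rate above its upper information dimension. This paper asks how local the measurements can be. Each row of the sensing matrix is an independent copy of one random summable sequence, shifted to a uniformly random position. For bounded β-mixing sources and small noise, it is proved that the same algorithm succeeds at the same rate, under a smoothness and nondegeneracy condition on the row. The condition allows tails that decay arbitrarily fast, and rows with a single random parameter, such as the pole of a first-order filter. Consequently, suitable band matrices attain the information dimension whenever their bandwidth diverges, however slowly. With bounded bandwidth, a Bernoulli–uniform source cannot be recovered at any rate below one.

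***Index Terms*—Universal compressed sensing, information dimension, mixing processes, band matrices, restricted projections**

## I. INTRODUCTION

A structured signal $X^n\in\mathbb R^n$ can often be estimated from $m<n$ measurements $Y^m=AX^n+Z^m$. For memoryless sources with a mixed discrete and continuous distribution, the smallest rate $m/n$ in the absence of noise is the information dimension (ID) [4]. A universal decoder tries to reach this rate without knowing the source.

Jalali and Poor [1], [2] proved that Lagrangian-MEP does so for bounded ψ\*-mixing sources, even with small noise. The algorithm penalizes the residual by a conditional empirical entropy, and was also proposed in [3]. Gutman and Śpiewak [5] proved a matching converse under a regularity assumption. These results concern i.i.d. Gaussian matrices, so every measurement weighs the whole signal evenly. A physical sensor, by contrast, usually has a response of fixed shape that does not widen as the recording gets longer.

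Structured matrices have mostly been studied for specific signal models. Spatially coupled matrices attain the ID of a known memoryless source [7], with a band whose width is proportional to $n$. A related sampling scheme is proposed in [8]. Random demodulation [9] and off-grid sampling [10] recover sparse signals with extra logarithmic factors in the number of measurements.

This paper asks whether MEP still reaches the ID when the distribution of a row is fixed, summable and independent of $n$. The proof in [1] does not apply. It excludes every simple competitor to $X^n$ by a union bound that uses all $m$ rows. With local rows, a competitor that is wrong on a short stretch is tested by only a few of them. Moreover, the memory of the entropy penalty grows beyond the width of a typical row, so a competitor can adapt to the matrix at a moderate cost.

We show that the answer is nevertheless positive for bounded β-mixing sources, small noise, and the nondegenerate rows defined in Section IV. The main step is a formula for the entropy of the quantized measurements. It shows that the MEP output spends essentially all of its entropy on the measurements, and so carries little information about the matrix.

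The formula is an analogue of the preservation of ID by generic linear maps [12]. Its proof uses the restricted projection theorem of Gan, Guo and Wang [11]. It also borrows the scale-by-scale use of entropy from [13], and the comparison of total and marginal information from the area arguments of coding theory [14].

Sections II and III recall the background and the algorithm. Section IV states the results, and Section V discusses their scope. The proofs are in the appendices.

### I-A. Notation

Let $[x]_b=2^{-b}\lfloor 2^bx\rfloor$, applied coordinatewise, and $\mathcal X_b=\{[x]_b:x\in[0,1]\}$. Logarithms are in base 2. Vectors in $\mathbb R^n$ are extended by zero to $\mathbb Z$, and $\langle a,f\rangle=\sum_i a_if_i$. The constants $C,c>0$ do not depend on $n$ or $b$.

## II. BACKGROUND

### II-A. Conditional empirical entropy

For $u^n\in\mathcal X_b^n$, let $V^{k+1}$ be a uniformly chosen one of its $n-k$ windows of length $k+1$. Then $\hat H_k(u^n)=H(V_{k+1}|V^k)$.

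### II-B. Information dimension

Throughout, $\mathbf X$ is a stationary process with values in $[0,1]$. Its upper ID [2] is
$$\bar d_o=\lim_{k\to\infty}\limsup_{b\to\infty}\frac{H([X_{k+1}]_b\,|\,[X^k]_b)}{b}.$$
Let $h(s)$ be the entropy rate of $[\mathbf X]_s$. Then $h(s)\le s+1$ and $0\le h(s+1)-h(s)\le1$.

### II-C. Mixing processes

Let $\beta(g)$ be the total variation distance between the law of $(X_{-\infty}^0,X_g^\infty)$ and the product of its two marginals. The process is *β-mixing* if $\beta(g)\to0$. Every ψ\*-mixing process is β-mixing [15].

For β-mixing processes, Lemma 1 below gives
$$\limsup_{s\to\infty}h(s)/s=\bar d_o. \tag{1}$$
The ψ\*-mixing case of (1) is due to Geiger and Koch [6].

## III. MINIMUM ENTROPY PURSUIT

Lagrangian-MEP returns
$$\hat X^n\in\arg\min_{u^n\in\mathcal X_b^n}\Big(\hat H_k(u^n)+\frac\lambda m\|Au^n-Y^m\|_2^2\Big), \tag{2}$$
with ties broken in any measurable way. We assume that, as $n\to\infty$,
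$$m/n\to R\in(0,\infty),\qquad b,k\to\infty,\qquad kb=o(\log n),\qquad \lambda\asymp4^b. \tag{3}$$
The noise may depend on $X^n$ and $A$, but for some $C_0$ it satisfies
$$\mathrm P\big(\|Z^m\|_2>C_0\sqrt m\,2^{-b}\big)\to0. \tag{4}$$

Theorem 3 of [1] proves recovery for ψ\*-mixing sources, i.i.d. Gaussian $A$ and $R>\bar d_o$. It uses $b=\lceil r\log\log n\rceil$, $k=o(\log n/\log\log n)$, $\lambda=(\log m)^{2r}$, and noise of size $O((\log m)^{-r})$ per measurement. With $k\to\infty$, these choices satisfy (3) and (4).

## IV. MEP WITH LOCAL MEASUREMENTS

Let $a$ be a random element of $\ell^1(\mathbb Z)$ with $\mathrm E\|a\|_1^2<\infty$. Take copies $a_1,\dots,a_m$ of $a$ and uniform positions $\tau_1,\dots,\tau_m\in\{1,\dots,n\}$, all independent of each other and of $\mathbf X$. The *local matrix generated by $a$* is
$$A_{ji}=a_{j,\,i-\tau_j}.$$

**Definition 1 (Nondegenerate row).** *The row $a$ is nondegenerate if it has the law of $\alpha(\Theta)$, where $\alpha:[0,1]\to\ell^1(\mathbb Z)$ is a possibly random $C^\infty$ curve, $\Theta$ is independent of $\alpha$ and uniform on $[0,1]$, and almost surely every $f\in\ell^\infty(\mathbb Z)$ satisfies*
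$$\langle\alpha^{(r)}(\Theta),f\rangle=0\ \text{ for all }r\ge0\quad\Longrightarrow\quad f_i=0\ \text{ for all }i\le0. \tag{5}$$

For an analytic curve, the left side of (5) says that $\langle\alpha(\cdot),f\rangle\equiv0$. This gives three examples.

1. *A first-order filter with a random pole.* Let $a_i=\zeta^{-i}$ for $i\le0$ and $a_i=0$ otherwise. Here $\zeta$ is uniform on a closed subinterval of $(0,1)$ of any positive length. A power series that vanishes on an interval has zero coefficients, so (5) holds.

2. *A Gaussian blur sampled at a random time.* Let $a_i=e^{-(\Theta-i)^2}$. Then $e^{\theta^2}\langle\alpha(\theta),f\rangle$ is a Laurent series in $e^{2\theta}$ with coefficients $f_ie^{-i^2}$, so (5) holds.

3. *A tapered Gaussian row.* Let the $a_i\sim\mathcal N(0,w_i^2)$ be independent, with $\sum_i|w_i|<\infty$ and $w_i\ne0$ for $i\le0$. For independent copies $\tilde a_l$ of $a$, set $\alpha(\theta)=e^{-\theta^2/2}\sum_{l\ge0}\tilde a_l\theta^l/\sqrt{l!}$. This curve is entire, and each $\alpha(\theta)$ has the law of $a$. The $\tilde a_l$ are almost surely dense in the support of that law, which contains the unit vectors $e_i$, $i\le0$. Hence (5) holds.

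The main result says that any such row can replace the dense Gaussian row.

**Theorem 1.** *Let $\mathbf X$ be a stationary β-mixing process with values in $[0,1]$, and let $A$ be the local matrix generated by a nondegenerate row. Assume (3), (4) and $R>\bar d_o$. Then the solution of (2) satisfies*
$$\frac1{\sqrt n}\|X^n-\hat X^n\|_2\xrightarrow{\mathrm P}0.$$

A matrix has *bandwidth $D$* if each row is supported on $D$ consecutive coordinates. The taper in the third example can decay as fast as we wish, which gives the following.

**Corollary 1.** *Fix parameters satisfying (3) and any integers $D_n\to\infty$. There are random matrices of bandwidth $D_n$ for which the conclusion of Theorem 1 holds for every stationary β-mixing source in $[0,1]$ with $\bar d_o<R$ and all noise satisfying (4).*

Neither the rate nor the condition $D_n\to\infty$ can be improved for this class of sources.

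**Proposition 1.** *Let the $X_i$ be i.i.d. with law $(1-p)\delta_0+p\,\mathrm{Unif}[0,1]$, where $0<p\le1$, so that $\bar d_o=p$. Let $A$ be any matrices independent of $\mathbf X$ with $m/n\to R$. Suppose that $R<p$, or that $R<1$ and the bandwidth is bounded. Then*
$$\liminf_{n\to\infty}\frac1n\mathrm E\big\|X^n-\mathrm E[X^n|A,AX^n]\big\|_2^2>0.$$

Theorem 1 rests on the next result. One way to describe the measurements to $b$ bits is to give $s$ bits of every source symbol, and then $b-s$ further bits of every measurement. The best cost per symbol is
$$\Phi_R(b)=\min_{s\in\{0,\dots,b\}}\big(h(s)+R(b-s)\big).$$
To first order, no description is shorter.

**Theorem 2.** *Let $\mathbf X$ and $A$ be as in Theorem 1. For any $R\in(0,\infty)$, if $m/n\to R$ and $b=b_n\to\infty$, then*
$$H([AX^n]_b\,|\,A)=n\Phi_R(b)+o(nb).$$

In particular, if $h(s)/s\to d$, then $H([AX^n]_b|A)/(nb)\to\min(R,d)$.

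## V. DISCUSSION

In the small-noise regime, Lagrangian-MEP needs neither dense rows nor independent entries. Rows with arbitrarily thin tails attain the ID, although cutting those tails at a fixed distance can make every rate below one insufficient.

The results are asymptotic. We obtain no convergence rate and make no claim about noise of constant power. Rows that are not summable, such as the ideal sinc pulse, are not covered. The computational cost of (2) is not addressed.

## APPENDIX A: AUXILIARY RESULTS

Write $X=X^n$ and $T_j=(\tau_j,\alpha_j,\Theta_j)$, where $a_j=\alpha_j(\Theta_j)$. Extend these to an infinite i.i.d. sequence independent of $X$. For $t=(i,\alpha,\theta)$, put
$$F_t(x)=\sum_l\alpha(\theta)_l\,x_{i+l}.$$
Then $(Ax)_j=F_{T_j}(x)$ and $|(Ax)_j|\le\|a_j\|_1\|x\|_\infty$.

We use three elementary entropy bounds.

**(E1)** If $\xi,\xi'\in\mathbb R^m$ and $\mathrm E\|\xi-\xi'\|_2^2\le mv4^{-s}$, then $H([\xi]_s|\xi')\le m(C+\frac12\log(1+v))$. This is the second-moment entropy bound for the integer vector $2^s([\xi]_s-[\xi']_s)$.

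**(E2)** Suppose $Q,Q'$ lie in a set of size $N$, and the laws of $(Q,V)$ and $(Q',V')$ are within total variation $\delta$. Then
$$H(Q'|V')\le H(Q|V)+1+\delta\log(2N).$$
To see this, compare the expectations of the code length $-\log(\frac12P_{Q|V}+\frac1{2N})\in[0,\log 2N]$ under the two laws.

**(E3)** If a set $\mathcal E$ has probability at most $\delta<1$ under $P_G\times P_T$, then $\mathrm P((G,T)\in\mathcal E)\le(I(G;T)+1)/\log(1/\delta)$. This follows from data processing.

**Lemma 1.** *Let $\mathbf X$ be β-mixing.*

*(i) There are $\gamma_u\to0$ such that, for all $u\geq1$ and $s\geq0$,*
$$h(s)\le H([X_u]_s|[X^{u-1}]_s)\le H([X^u]_s)/u\le h(s)+\gamma_u(s+1).$$

*(ii) For every $\epsilon>0$ there is a $u$ such that the following holds for all large multiples $L$ of $u$. Split an interval of $L$ coordinates into blocks $\mathcal B$ of length $u$. Let $\iota(s)=-\sum_{\mathcal B}\log p_s([X_{\mathcal B}]_s)$, where $p_s$ is the law of $[X^u]_s$. Then, for all $s$,*
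$$\mathrm E|\iota(s)-Lh(s)|\le\epsilon L(s+1).$$

*Proof.* The first two inequalities in (i) follow from stationarity. By (E2),
$$(u+g)h(s)\ge H([X_{g+1}^{g+u}]_s\,|\,[X_{-\infty}^0]_s)\ge H([X^u]_s)-1-\beta(g)\big(u(s+1)+1\big).$$
Taking $g=\lceil\sqrt u\rceil$ gives the third.

Each summand of $\iota(s)$ exceeds $u(s+1)+x$ with probability at most $2^{-x}$. Its fourth moment is therefore at most $Cu^4(s+1)^4$. By Cauchy–Schwarz, two summands at distance $g$ have covariance at most $Cu^2(s+1)^2\sqrt{\beta(g)}$. For fixed $u$, this gives $\operatorname{Var}\iota(s)=o(L^2)(s+1)^2$ uniformly in $s$. Part (i) controls the mean. ∎

The pair $(\alpha,\Theta)$ takes values in a Polish space. We can therefore choose compact sets $\mathcal K\subset C^\infty([0,1];\ell^1)\times[0,1)$, of probability arbitrarily close to one, on which (5) holds. Call such sets *admissible*. The curves appearing in $\mathcal K$ have uniformly bounded derivatives of each order.

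**Lemma 2.** *Given an admissible $\mathcal K$, an integer $L$ and $\epsilon>0$, there are positive integers $M,c_0$ with the following property. If $(\alpha,\theta)\in\mathcal K$, $\|f\|_\infty\le1$ and*
$$\max_{0\le r<M}|\langle\alpha^{(r)}(\theta),f\rangle|\le2^{-c_0},$$
*then $|f_i|\le\epsilon$ for $-L<i\le0$.*

*Proof.* Otherwise take counterexamples with $M=c_0\to\infty$. Along a subsequence, $(\alpha,\theta)$ converges in $\mathcal K$ and $f$ converges weak\*. Each $\alpha^{(r)}(\theta)$ converges in norm, so every limiting pairing is zero. The limiting $f$ has $|f_i|\ge\epsilon$ for some $-L<i\le0$, contradicting (5). ∎

Let $N\ge2$, $v(\theta)=(\theta^r/r!)_{0\le r<N}$ and $\delta=2^{-b}$. For each $\theta\in\delta\mathbb Z\cap[-1,1]$, tile $\mathbb R^N$ by $\delta\times1\times\dots\times1$ boxes whose short side is parallel to $v(\theta)$. We use the rank-one case of [11, Theorem 2.1].

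**Theorem (Gan–Guo–Wang).** *Let $\eta>0$ and $0<\kappa<1$. Let $\mu$ be a finite Borel measure on the unit ball that gives mass at most $\Lambda r^\kappa$ to every ball of radius $r$. Suppose every point of $\operatorname{supp}\mu$ lies in at least $\delta^{\eta-1}$ members of a family $\mathcal W$ of these boxes. Then*
$$|\mathcal W|\ge c\,\mu(\mathbb R^N)\,\Lambda^{-1}\delta^{-1-\kappa+C_N\sqrt\eta},$$
*where $c>0$ depends only on $N,\eta,\kappa$, and $C_N$ only on $N$.*

**Lemma 3.** *Fix $N\ge2$, $B\ge1$ and $0<\epsilon<1$. For all large $b$, the following holds for every $\Lambda\ge1$. Let $\xi\in\mathbb R^N$ be random, with $\|\xi\|_2\le B$, and suppose every ball of radius $r\ge2^{-b}$ has probability at most $\Lambda r$. Then*
$$\int_0^1H\big([\langle\xi,v(\theta)\rangle]_b\big)\,d\theta\ge(1-\epsilon)b-\log\Lambda.$$

*Proof.* Assume the right side is positive. Let $\mu$ be the law of $\xi/(2B)$ plus an independent uniform point of the ball of radius $\delta$. For every $\kappa\in(0,1)$, it gives mass at most $C\Lambda r^\kappa$ to all balls of radius $r>0$.

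Use the tilings with $\theta\in[0,1)$. Call a box heavy if its mass is at least $\Lambda\delta^{1-\epsilon/2}$. There are at most $\Lambda^{-1}\delta^{\epsilon/2-2}$ heavy boxes. Choose $1-\kappa=C_N\sqrt\eta=\epsilon/8$, and let $\mathcal Z$ be the set of points in at least $\delta^{\eta-1}$ heavy boxes. Applying the theorem to $\mu$ restricted to compact subsets of $\mathcal Z$ gives $\mu(\mathcal Z)\le C\delta^{\epsilon/4}$.

The mass of the heavy boxes, averaged over tilings, is thus at most $C\delta^{\epsilon/4}+\delta^\eta$. The average entropy of the box index is therefore at least $(1-\epsilon/2)b-\log\Lambda-o(b)$. For $\theta'\in[\theta,\theta+\delta)$, the value $[\langle\xi,v(\theta')\rangle]_b$ leaves only boundedly many choices for the box in tiling $\theta$. The claim follows. ∎

## APPENDIX B: PROOF OF THEOREM 2

Put $Q_t=[F_t(X)]_b\bmod1$, which takes at most $2^b$ values. Given any observation $W$, the next lemma assigns a precision $\sigma_i$ to each coordinate. Information up to that precision is cheap to supply, while a fresh measurement is nearly unpredictable beyond it.

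**Lemma 4.** *Fix $\epsilon>0$, and let $n$ and $b$ be large enough. For every random variable $W$ in a Polish space, there are a vector $\sigma\in\{0,\dots,b\}^n$ determined by $(X,W)$, and a discrete variable $S$ that contains $\sigma$ and is determined by $(X,\sigma)$, such that:*

*(a) $H(\sigma)\le\epsilon^2n$ and $H(S|W)\le\epsilon bn$;*

*(b) $H([X]_b|S)\le\mathrm E\sum_i\big(h(b)-h(\sigma_i)\big)+\epsilon bn$;*

*(c) for a copy $T_*$ of $T_1$ independent of $(X,W)$,*
$$H(Q_{T_*}|T_*,W)\ge b-\frac1n\sum_i\mathrm E\sigma_i-\epsilon b.$$

*Proof.* Choose the constants in this order:

- a large integer $q$;
- an admissible $\mathcal K$ of probability at least $1-1/q$;
- $u$ and $L\ge q^3$ from Lemma 1(ii), with accuracy $q^{-2}$;
- $M$ and $c_0$ from Lemma 2, with accuracy $2^{-q}$.

Then take $n$ and $b$ large. The constants in the terms $O(b/q)$ and $O(bn/q)$ below are absolute, so a large $q$ gives the stated bounds.

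*Construction.* For $t=(i,\alpha,\theta)$, let $J_t(x)=(\partial_\theta^rF_t(x))_{0\le r<M}$. Call the integers $\lfloor jb/q\rfloor$, $0\le j\le q$, *levels*. Let $\sigma(t)$ be the largest positive level $s$ at which the realized value of $[J_t(X)]_s$ has conditional probability at least $2^{-b}$ given $W$. If there is none, put $\sigma(t)=0$.

Let $\varphi(i)$ be the average of $\mathrm E\sigma(i,\alpha,\theta)$ under the law of $(\alpha,\Theta)$ conditioned on $\mathcal K$. Choose a residue class modulo $L$ that carries at least a fraction $1/L$ of $\sum_{i=1}^n\varphi(i)$. For each $i\in[L,n]$ in this class, fix a deterministic $t_i\in\{i\}\times\mathcal K$ with $\mathrm E\sigma(t_i)\ge\varphi(i)$.

Call $(i-L,i]$ a *cell*, and set $\sigma_l=\sigma(t_i)$ for $l$ in it. Set $\sigma_l=0$ on the at most $2L$ remaining coordinates. Then
$$\sum_l\mathrm E\sigma_l\ge\sum_{i=1}^n\varphi(i)-Lb. \tag{6}$$
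Let $S$ consist of $\sigma$ and of the values $[J_{t_i}(X)]_{\sigma(t_i)}$ for the cells with $\sigma(t_i)>0$.

*Proof of (a).* There are at most $n/L$ cells, each with $q+1$ possible levels. Given $W$ and a positive level, the recorded value has at most $2^b$ possibilities. Thus $H(\sigma)\le n/q^2$ and $H(S|W)\le(n/L)(b+\log(q+1))$.

*Proof of (b).* We build a code for $[X]_b$ given $S$. Describe $[X]_0$ with $n$ bits. Then refine all coordinates together through the *stages* $0,q,2q,\dots$, ending at $b$. For a cell of level $s_0$, let $s^*$ be the first stage exceeding $s_0-c_0$. Then $|s^*-s_0|\le c_0+q$.

Consider this cell at a stage $s<s^*$. Suppose $x,x'\in[0,1]^n$ agree with the values recorded in $S$, and $[x]_s=[x']_s$. Then $f=2^s(x-x')$ satisfies
$$\|f\|_\infty\le1,\qquad\|J_{t_i}(f)\|_\infty\le2^{s-s_0}\le2^{-c_0}.$$
Lemma 2 gives $|x_l-x'_l|\le2^{-s-q}$ throughout the cell. One bit per coordinate therefore specifies the next refinement.

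At stages $s\ge s^*$, encode the refinement of each block of length $u$ by its conditional law given that block's current quantization. These ideal code lengths telescope to $\iota(b)-\iota(s^*)$ for the cell. Encode the coordinates outside the cells directly. By Gibbs' inequality,
$$H([X]_b|S)\le n+n\lceil b/q\rceil+2Lb+\sum_{\text{cells}}\mathrm E[\iota(b)-\iota(s^*)].$$
Although $s^*$ is random, it has at most $q+1$ possible values. Summing Lemma 1(ii) over them gives $\mathrm E|\iota(s^*)-Lh(s^*)|=O(Lb/q)$. The same bound holds at $b$. Since $|h(s^*)-h(s_0)|\le c_0+q$, part (b) follows with error $O(bn/q)$.

*Proof of (c).* Fix $t=(i,\alpha,\theta)$ with $(\alpha,\theta)\in\mathcal K$. Put
$$N=qM,\qquad\rho=2^{-b/N},\qquad\xi=\big(\rho^r\partial_\theta^rF_t(X)\big)_{0\le r<N}.$$
For large $b$ we have $\theta+\rho\le1$. Uniformly on $\mathcal K$, the vector $\xi$ is bounded and
$$\big|F_{(i,\alpha,\theta+\rho z)}(X)-\langle\xi,v(z)\rangle\big|\le C2^{-b},\qquad0\le z\le1. \tag{7}$$

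Condition on $W$ and on $\sigma(t)=s<b$. Discard the values of $s$ whose probability given $W$ is below $1/(q(q+1))$. Their total probability is at most $1/q$. Let $s^+\le s+b/q+1$ be the next level. By the maximality of $\sigma(t)$, every value of $[J_t(X)]_{s^+}$ now has probability at most $q(q+1)2^{-b}$.

Since $\rho^{-M}=2^{b/q}$, confining $\xi$ to a ball of radius $r_0=2^{-s^+-b/q}$ leaves at most $3^M$ such values. Balls of radius at most $r_0$ thus have probability at most $C2^{-b}$. Balls of radius $r>r_0$ have probability at most $r/r_0$. Lemma 3 therefore applies with $\Lambda=C/r_0$ and accuracy $1/q$.

The error in (7) and the reduction modulo 1 each cost a bounded number of bits. Removing the conditioning on $\sigma(t)$ gives
$$\int_0^1H\big(Q_{(i,\alpha,\theta+\rho z)}\,\big|\,W\big)\,dz\ge b-\mathrm E\sigma(t)-O(b/q).$$
Average over $i$ and integrate over $(\alpha,\theta)\in\mathcal K$. Translation preserves Lebesgue measure and entropy is nonnegative, so the left side becomes at most $H(Q_{T_*}|T_*,W)$. The right side becomes at least $b-\frac1n\sum_i\varphi(i)-O(b/q)$. Now use (6). ∎

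**Proof of Theorem 2.** Since $X$ is independent of $T^m$, we have $H([AX]_b|A)=H([AX]_b|T^m)$. By (E1), this is at most $H([X]_s)+m(b-s)+Cm$ for each $s\le b$. Lemma 1(i) gives the upper bound.

For the lower bound, put
$$Q_j=Q_{T_j},\qquad O_j=(T_j,Q_j),\qquad\Delta_j=H(Q_{j+1}|T_{j+1},O^j).$$
By exchangeability, $\Delta_j$ is nonincreasing, and it lies in $[0,b]$. Fix a large integer $p$ and let $\ell=\lfloor m/p^2\rfloor$. Among $\nu=m-\ell,\dots,m-p\ell$, at least one satisfies $\Delta_\nu-\Delta_{\nu+\ell}\le b/p$.

Apply Lemma 4 with $W=O^\nu$ and $\epsilon=p^{-3}$, and write $\bar\sigma=\frac1n\sum_i\mathrm E\sigma_i$. Implied constants below depend only on $R$. We estimate the terms of
$$H(Q^\nu|T^\nu)=H(S|T^\nu)+H(Q^\nu|S,T^\nu)-H(S|W). \tag{8}$$
By (a), $H(S|W)\le\epsilon bn$. By (b) and the independence of $X$ and $T^\nu$,
$$H(S|T^\nu)\ge H([X]_b)-H([X]_b|S)\ge\mathrm E\sum_ih(\sigma_i)-\epsilon bn. \tag{9}$$

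Let $\Delta'=H(Q_{\nu+1}|T_{\nu+1},W,S)$. Subadditivity and (a) give
$$\ell\Delta'\ge H(Q_{\nu+1}^{\nu+\ell}\,|\,T_{\nu+1}^{\nu+\ell},W,S)\ge\ell\Delta_{\nu+\ell}-\epsilon bn.$$
By (c) and the choice of $\nu$,
$$\Delta'\ge b-\bar\sigma-O(b/p). \tag{10}$$

We transfer this bound to the first $\nu$ measurements. Since $S$ is a function of $(X,\sigma)$,
$$I(X;T^\nu|S)\le I(X,\sigma;T^\nu)\le H(\sigma).$$
Expanding $I(X;O^\nu|S)=I(X;T^\nu|S)+H(Q^\nu|S,T^\nu)$ by the chain rule yields
$$H(Q^\nu|S,T^\nu)\ge\sum_{j\le\nu}H(Q_j|T_j,S,O^{j-1})-H(\sigma).$$

Put $e_j=I(T_j;X,\sigma,T^{j-1})$. Then $\sum_{j\le\nu}e_j=I(T^\nu;X,\sigma)\le H(\sigma)$. By Pinsker's inequality, replacing $T_j$ by the fresh variable $T_{\nu+1}$ changes the law of $(X,\sigma,T^{j-1},T_j)$ by at most $\sqrt{e_j}$ in total variation. Hence (E2) gives
$$\Delta'\le H(Q_{\nu+1}|T_{\nu+1},S,O^{j-1})\le H(Q_j|T_j,S,O^{j-1})+1+(b+1)\sqrt{e_j}.$$
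Summing over $j$ and using $H(\sigma)\le\epsilon^2n$, we get, for large $b$,
$$H(Q^\nu|S,T^\nu)\ge\nu\Delta'-O(\epsilon bn). \tag{11}$$

Combine (8)–(11) with $\nu\ge m(1-1/p)$. For large $n$,
$$H([AX]_b|T^m)\ge H(Q^\nu|T^\nu)\ge\mathrm E\sum_i\big(h(\sigma_i)+R(b-\sigma_i)\big)-O(bn/p).$$
Each summand is at least $\Phi_R(b)$, and $p$ is arbitrary. ∎

## APPENDIX C: PROOFS OF THEOREM 1 AND COROLLARY 1

Write $U=\hat X^n$ and $T=T^m$. Setting the noise to zero on the exceptional event in (4) changes $U$ with vanishing probability. We may therefore assume $\|Z^m\|_2\le C_0\sqrt m\,2^{-b}$.

*Step 1: the optimal cost.* Let $s$ attain $\Phi_R(b)$. Consider the polytope of vectors $v$ satisfying
$$0\le v_i\le2^{-s}-2^{-b},\qquad v_i=0\ \text{ if }X_i=1,\qquad Av=A([X]_b-[X]_s).$$
It contains $[X]_b-[X]_s$, so it has a vertex $v$. At most $m$ coordinates of a vertex lie strictly between their bounds.

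Let $u=[X]_s+[v]_b$. Then $u\in\mathcal X_b^n$, $[u]_s=[X]_s$ and $|(A(u-X))_j|\le2^{1-b}\|a_j\|_1$. A symbol of $[v]_b$ is specified by saying whether $v_i$ is at its lower bound, at its upper bound or in between, with $b-s$ more bits in the last case. Thus
$$\hat H_k(u)\le\hat H_k([X]_s)+\log3+\frac m{n-k}(b-s).$$
Concavity of conditional entropy and Lemma 1(i) give $\mathrm E\hat H_k([X]_s)\le h(s)+o(b)$. The residual term of $u$ in (2) has bounded expectation. Comparing $U$ with $u$, we obtain
$$\mathrm E\hat H_k(U)\le\Phi_R(b)+o(b),\qquad\mathrm E\|A(U-X)\|_2^2\le Cmb\,4^{-b}. \tag{12}$$

*Step 2: the output carries little information about the matrix.* Since $kb=o(\log n)$, the first $k$ symbols of $U$ and its counts of $(k+1)$-windows take $o(n)$ bits to describe. At most $2^{(n-k)\hat H_k(U)}$ sequences share these data, because the fitted Markov chain gives each of them probability $2^{-(n-k)\hat H_k(U)}$. Hence $H(U)\le n\Phi_R(b)+o(bn)$.

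By (12) and (E1),
$$H([AX]_s\,|\,AU)=O(n\log b)\qquad(s\le b), \tag{13}$$
and the same holds for any fixed subset of the rows. Theorem 2 now gives
$$H(U|T)\ge H([AX]_b|T)-H([AX]_b|U,T)\ge n\Phi_R(b)-o(bn).$$
Therefore
$$I(U;T)=o(bn). \tag{14}$$

*Step 3: the error carries little information about the last rows.* Fix $R'\in(\bar d_o,R)$. Split $T=(T',T'')$, where $T'$ gives the submatrix $A'$ of the first $\lfloor R'n\rfloor$ rows. Let $b'$ minimize $h(s)-R's$ over $0\le s\le b$. Then $\Phi_{R'}(b')=h(b')$. By (1),
$$-R'b'\le h(b)-R'b\le-(R'-\bar d_o-o(1))\,b,$$
so $b'\ge cb$ for large $n$.

Let $V=[X]_{b'}$. By Lemma 1(i), (E1), and Theorem 2 for $A'$ at precision $b'$,
$$H(V\,|\,[A'X]_{b'},T')=H(V)+H([A'X]_{b'}|V,T')-H([A'X]_{b'}|T')=o(bn).$$
Together with (13), this gives $H(V|U,T')=o(bn)$. Put $G=V-U\in[-1,1]^n$. Independence of the $T_j$ and (14) give
$$\sum_{j>R'n}I(G;T_j)\le I(G;T'')\le I(U,T';T'')+H(V|U,T')=o(bn). \tag{15}$$

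*Step 4: the error is small.* Fix $\epsilon>0$ and an integer $L$. Take an admissible $\mathcal K$ of probability at least $1-\epsilon/L$, and take $M,c_0$ from Lemma 2. Let $\mathcal E$ be the set of pairs $(g,t)$, with $g\in[-1,1]^n$ and $t=(i,\alpha,\theta)$, for which
$$(\alpha,\theta)\in\mathcal K,\qquad\max_{i-L<l\le i}|g_l|>\epsilon,\qquad|F_t(g)|\le2^{-b'/2}.$$

For fixed $(g,i,\alpha)$, the $\theta$-section of $\mathcal E$ has measure at most $C2^{-b'/(2M)}$. To see this, cut $[0,1]$ into boundedly many intervals on which each $\partial_\theta^rF_t(g)$, $r<M$, varies by at most $2^{-c_0-1}$. On an interval meeting the section, Lemma 2 shows that one of these derivatives stays above $2^{-c_0-1}$ in absolute value. Its order is at least one when $b$ is large. Now apply the standard sublevel estimate [16]: if $|\phi^{(r)}|\ge c$ on an interval, then $\{|\phi|\le\delta\}$ has measure at most $C_r(\delta/c)^{1/r}$ there.

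By (E3) and (15), the expected number of $j>R'n$ with $(G,T_j)\in\mathcal E$ is $o(n)$. By (12), $\mathrm E\|AG\|_2^2\le Cmb4^{-b'}$. So the expected number of $j$ with $|F_{T_j}(G)|>2^{-b'/2}$ is also $o(n)$.

Consider the windows $(\tau_j-L,\tau_j]$ for $j>R'n$. In expectation, at most $\epsilon m/L+o(n)$ of them contain a coordinate with $|G_l|>\epsilon$. A coordinate $l\le n-L$ lies in none of the windows with probability $e^{-(R-R')L}+o(1)$. Consequently,
$$\limsup_{n\to\infty}\frac1n\mathrm E\|G\|_2^2\le\epsilon^2+R\epsilon+e^{-(R-R')L}.$$
Let $\epsilon\to0$ and $L\to\infty$. Since $\|X-V\|_\infty\le2^{-b'}\to0$, Theorem 1 follows. ∎

**Proof of Corollary 1.** Let $b^*(i)=\max\{b_n:D_n\le i\}$, with $\max\emptyset=0$. This is finite because $D_n\to\infty$. Generate $A$ from the tapered Gaussian row with $w_{-i}=2^{-i-b^*(i)}$ for $i\ge0$ and $w_i=0$ for $i>0$. Let $\tilde A$ keep only the entries at offsets $-D_n<i\le0$.

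The discarded weights sum to at most $2^{-b_n}$, so
$$\mathrm E\sup_{\|x\|_\infty\le1}\|(A-\tilde A)x\|_2^2\le m4^{-b}.$$
Use $\tilde A$ both for measuring and in (2). The comparison in Step 1 still gives (12) for the matrix $A$. Steps 2–4 use no other property of the minimizer. ∎

## APPENDIX D: PROOF OF PROPOSITION 1

Let $\xi$ be uniform on $[0,1]^\ell$, and suppose the kernel of a linear map $B$ contains a subspace $E$ of dimension $\nu\ge1$. The differential entropy of $\xi$ is zero. That of its projection on $E^\perp$ is at most $\frac{\ell-\nu}2\log(\pi e/6)$. The Gaussian entropy bound, applied to the conditional law along $E$, gives
$$\mathrm E\|\xi-\mathrm E[\xi|B\xi]\|_2^2\ge\frac\nu{2\pi e}\Big(\frac{\pi e}6\Big)^{-(\ell-\nu)/\nu}. \tag{16}$$

Condition on $A$. If $R<p$, reveal the support of $X^n$. With probability tending to one, its size $\ell$ exceeds $m$ by at least $(p-R)n/2$. Then (16), with $\nu=\ell-m$, is of order $n$.

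Now suppose $R<1$ and the bandwidth is $D$. Choose $\ell\ge D$ and $R'$ with $R(1+D/\ell)<R'<1$. Partition the coordinates into intervals of length $\ell$. Averaging over the offset gives a partition with at most $R'n$ incidences between rows and intervals. At least $(1-R')n/\ell-2$ full intervals then meet fewer than $\ell$ rows.

To bound the error on one such interval, reveal the support and all coordinates outside it. With probability $p^\ell$, the coordinates inside are uniform on $[0,1]^\ell$, and (16) applies with $\nu=1$. Each such interval thus contributes at least a fixed positive amount to the mean squared error. ∎

## REFERENCES

[1] S. Jalali and H. V. Poor, "Minimum entropy pursuit: Noise analysis," in *Proc. IEEE ICASSP*, 2017.

[2] S. Jalali and H. V. Poor, "Universal compressed sensing for almost lossless recovery," *IEEE Trans. Inf. Theory*, vol. 63, 2017; arXiv:1406.7807.

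[3] J. Zhu, D. Baron, and M. F. Duarte, "Recovery from linear measurements with complexity-matching universal signal estimation," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[4] Y. Wu and S. Verdú, "Rényi information dimension: Fundamental limits of almost lossless analog compression," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[5] Y. Gutman and A. Śpiewak, "Optimal compressed sensing for mixing stochastic processes," arXiv:2507.23175.

[6] B. C. Geiger and T. Koch, "On the information dimension of stochastic processes," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[7] D. L. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[8] A. Javanmard and A. Montanari, "Subsampling at information theoretically optimal rates," arXiv:1202.2525.

[9] J. A. Tropp, J. N. Laska, M. F. Duarte, J. K. Romberg, and R. G. Baraniuk, "Beyond Nyquist: Efficient sampling of sparse bandlimited signals," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

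[10] O. López and Ö. Yılmaz, "Embracing off-the-grid samples," arXiv:2211.02719.

[11] S. Gan, S. Guo, and H. Wang, "A restricted projection problem for fractal sets in $\mathbb R^n$," *Cambridge J. Math.*, vol. 12, 2024; arXiv:2211.09508.

[12] B. R. Hunt and V. Yu. Kaloshin, "How projections affect the dimension spectrum of fractal measures," *Nonlinearity*, vol. 10, 1997.

[13] M. Hochman and P. Shmerkin, "Local entropy averages and projections of fractal measures," *Ann. of Math.*, vol. 175, 2012.

[14] C. Méasson, A. Montanari, and R. Urbanke, "Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[15] R. C. Bradley, "Basic properties of strong mixing conditions. A survey and some open questions," *Probability Surveys*, vol. 2, 2005.

[16] A. Carbery, M. Christ, and J. Wright, "Multidimensional van der Corput and sublevel set estimates," *J. Amer. Math. Soc.*, vol. 12, 1999.
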